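# Byzantine-robust aggregation for ill-conditioned distributed learning: a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate likelihood methods multiply an aggregated gradient by an inverse Hessian, so aggregation errors count in a Mahalanobis norm. Averaging is accurate in this norm whatever the condition number $\kappa$. This paper determines when a Byzantine-robust rule can do the same. Suppose that $m$ workers, a fraction $\alpha<1/2$ of them Byzantine, send Gaussian gradients of dimension $p$, and that the rule also reads $n_0$ trusted observations. When $p$ is proportional to $m$, there is a sharp transition at
$$p=n_0+(1-\alpha)^2m .$$
Below it, a new affine equivariant rule matches the uncorrupted average up to a constant, for every $\kappa$. Above it, the minimax squared error is larger by a factor of order $\min\{\kappa,m\}$. The same transition holds for least-squares gradients. Without trusted data, the result identifies $1-\sqrt{p/m}$ as the critical contamination level for estimating a Gaussian mean with an unrestricted covariance.

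## 1 Introduction

Preconditioning is a main source of communication savings in distributed learning. In the communication-efficient surrogate likelihood (CSL) method, the master corrects the average gradient with the curvature of its own loss (Jordan et al., 2019). For least squares, the resulting contraction factor is free of the condition number $\kappa$ of the design covariance $\Sigma$ (Fan et al., 2023).

Zhou et al. (2021) replace the average by a coordinate-wise median or trimmed mean, and obtain two Byzantine-robust algorithms, BCSL and BCSLp. Their Theorem 4.4 retains the $\kappa$-free contraction factor, and they remark that $\kappa$ barely affects the statistical rate. However, their statistical term comes from a Euclidean bound on the aggregation error, which scales with the largest standard deviation of the gradient. A preconditioned step needs accuracy in the norm $\|\Sigma^{-1/2}\cdot\|_2$, and the conversion costs a factor $\sqrt\kappa$. Plain averaging pays no such factor. We ask whether a better robust rule could avoid it too.

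Standard guarantees in Byzantine-robust learning do not answer this question, because they also control aggregation in the Euclidean norm (Yin et al., 2018; Zhu et al., 2023; Gaucher et al., 2026). Robust statistics gives partial answers. For Gaussian data, Tukey's median has squared Mahalanobis error $\mathcal O(p/m+\alpha^2)$ when $p/m$ and $\alpha$ are small enough (Chen et al., 2018). Diakonikolas et al. (2024) study the larger sample sizes that efficient algorithms need. Chen and Cherapanamjeri (2023) prove Mahalanobis lower bounds for all estimators, over distributions that are only required to have a covariance. Finally, the classical high-breakdown affine equivariant estimators tolerate a fraction of about $(1-p/m)/2$. This is optimal for scatter (Davies, 1987), and for location estimators that stay away from the boundary of the convex hull (Rousseeuw, 2005). We know of no published result that locates the transition for Gaussian data, or that determines the cost of $\kappa$ beyond it.

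This paper does both. Let $\mathfrak R(\kappa)$ be the minimax squared Mahalanobis error when the rule also reads the master's gradient and $n_0$ of its covariate vectors. The uncorrupted average has risk $p/(m+1)$. For $p\asymp m$, fixed $\alpha$ and $2\le\kappa\le e^m$, we prove
$$
\mathfrak R(\kappa)\asymp
\begin{cases}
\dfrac pm, & p<n_0+(1-\alpha)^2m,\\[2mm]
\dfrac pm\min\{\kappa,m\}, & p>n_0+(1-\alpha)^2m,
\end{cases}
$$
where each inequality holds with a margin proportional to $m$. The corresponding statements in probability need no upper limit on $\kappa$. Thus, for ill-conditioned data, the workers are worth order $m$ honest machines on one side of the threshold and a bounded number on the other. We also find the rate when $p\ge 2n_0+3m$, down to a single Byzantine worker.

The proofs draw on several earlier ideas. The quantity $(1-\alpha)^2m$ comes from the counting argument of Johnson (1962). Intersections of spans of generic vectors play a related role in list decoding (Brakensiek et al., 2023). Hiding the true distribution among the facets of a simplex is the idea behind the lower bounds of Chen and Cherapanamjeri (2023). Our task is to do this while the honest data remain exactly Gaussian. For that we use a random hidden subspace, as in Diakonikolas et al. (2017), and the determinant form of the geometric Brascamp–Lieb inequality (Ball, 1989).

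All results concern one aggregation step. They show what can be gained by replacing the median or trimmed mean, and they do not cover protocols that spend further rounds on learning $\Sigma$. Our rule takes exponential time, and we make no claim exactly at the threshold.

Section 2 sets up the problem. Section 3 states the lower bounds. Section 4 gives the new rule and applies both bounds to linear regression. Appendix A contains the proofs.

**Notations.** Write $[m]=\{1,\dots,m\}$ and $\|z\|_A^2=z^TAz$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $s_{\min}$ is the least of the $\min\{k,l\}$ singular values of a $k\times l$ matrix. The indicator vector of a set $T$ is $\mathbf 1_T$, and $\Pi_V$ is the orthogonal projection onto $V$. Positive constants $c,C$ may change between lines and never depend on $\kappa$. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2 Problem Formulation

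Machine $0$ is a trusted master, and machines $1,\dots,m$ are workers. Each holds $n$ independent observations from
$$y=x^T\theta^*+\varepsilon,\qquad x\sim N(0,\Sigma),\qquad \varepsilon\sim N(0,\sigma^2)\ \text{independent of }x. \tag{2.1}$$
At a broadcast point $\theta$, machine $k$ computes $g_k=n^{-1}\sum_i(x_i^T\theta-y_i)x_i$ from its data. Its mean is $\mu=\Sigma(\theta-\theta^*)$. Given an aggregate $\hat\mu$, the unpenalized BCSL update is $\theta^+=\theta-\hat\Sigma_0^{-1}\hat\mu$, where $\hat\Sigma_0=n^{-1}\sum_ix_ix_i^T$ is computed on the master. Hence
$$\hat\Sigma_0(\theta^+-\theta^*)=(\hat\Sigma_0-\Sigma)(\theta-\theta^*)-(\hat\mu-\mu).$$
If $n/p$ exceeds a large constant, then $\|\Sigma^{-1/2}\hat\Sigma_0\Sigma^{-1/2}-I\|\le\delta:=C\sqrt{p/n}\le 1/2$ with probability at least $1-2e^{-p}$. On this event,
$$
\tfrac23\big(\|\hat\mu-\mu\|_{\Sigma^{-1}}-\delta\|\theta-\theta^*\|_\Sigma\big)\le\|\theta^+-\theta^*\|_\Sigma\le 2\big(\|\hat\mu-\mu\|_{\Sigma^{-1}}+\delta\|\theta-\theta^*\|_\Sigma\big). \tag{2.2}
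$$
So the statistical part of the prediction error is $\|\hat\mu-\mu\|_{\Sigma^{-1}}$. We first study it for exactly Gaussian gradients, rescaled to have covariance $\Sigma$. Section 4.2 returns to model (2.1).

**Definition 2.1** (Gaussian aggregation). Let $g_0,\dots,g_m\sim N(\mu,\Sigma)$ and $x_1,\dots,x_{n_0}\sim N(0,\Sigma)$ be independent vectors in $\mathbb R^p$. An *attack* sees $(\mu,\Sigma)$ and all these vectors. It chooses $\mathfrak B\subset[m]$ with $|\mathfrak B|\le q$, and messages $h_1,\dots,h_m$ with $h_k=g_k$ for $k\notin\mathfrak B$. A *rule* is a measurable function $\hat\mu$ of $g_0$, the $x_i$ and the $h_k$. Both may be randomized. The minimax risk is
$$\mathfrak R(\kappa)=\inf_{\hat\mu}\ \sup_{\mu,\ \kappa^{-1}I\preceq\Sigma\preceq I}\ \sup_{\text{attacks}}\ \mathbb E\|\hat\mu-\mu\|^2_{\Sigma^{-1}}.$$

Both options of Zhou et al. (2021) are rules with $n_0=0$. Larger $n_0$ admits rules that use the master's Hessian, for example to whiten the messages. Throughout, $\kappa\ge2$ and $M=m-q$. The classical bound without attacks gives $\mathfrak R(\kappa)\ge p/(m+1)$.

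**Assumption 2.1** (Proportional regime). As $m\to\infty$,
$$q/m\to\alpha\in(0,1/2),\qquad p/m\to\gamma\in(0,\infty),\qquad n_0/m\to\nu\in[0,\infty).$$

Under this assumption, constants may depend on $(\alpha,\gamma,\nu)$, and statements hold for all large $m$, uniformly in $\kappa$.

## 3 Lower bounds for Byzantine-robust aggregation

### 3.1 The proportional regime

Our first result shows that above the threshold every rule pays for the condition number.

**Theorem 3.1.** *Let Assumption 2.1 hold with $\gamma>\nu+(1-\alpha)^2$. For every rule there are $\mu$, a covariance $\kappa^{-1}I\preceq\Sigma\preceq I$ and an attack such that*
$$\mathbb P\big(\|\hat\mu-\mu\|_{\Sigma^{-1}}^2\ge c\min\{\kappa,m\}\big)\ge c .$$
*Moreover, $\mathfrak R(\kappa)\asymp\min\{\kappa,m\}$. If $n_0=0$ and the rule does not read $g_0$, the display holds with $\kappa$ in place of $\min\{\kappa,m\}$.*

No equivariance, continuity or efficiency is required of the rule. The hard covariance has just one small eigenvalue. The set $\mathfrak B$ is drawn independently of the data, although the forged messages depend on the honest ones. When $\kappa\ge m$, no rule improves on the master's own gradient by more than a constant factor.

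The case $n_0=0$ and $(1-\alpha)^2m<p<(1-\alpha)m$ is the most delicate. The honest messages then outnumber the dimension, so the nearly flat hyperplane that contains them is visible in the data. The attack creates further hyperplanes that are equally credible, and arranges that no point near the data cloud is close to all of them.

### 3.2 Few workers in high dimension

When the dimension is well above the number of workers, we can also track the dependence on $q$.

**Theorem 3.2.** *If $1\le q\le m/3$ and $p\ge2n_0+3m$, then, with absolute constants,*
$$\mathfrak R(\kappa)\asymp\frac pm\min\Big\{1+\frac qm\,\kappa,\ m\Big\}.$$

In this regime robustness costs only a constant factor when $q\kappa=\mathcal O(m)$. If $\kappa\ge m^2$, one Byzantine worker removes the whole benefit of collaboration in mean square.

## 4 Condition-number-free Byzantine-robust aggregation

### 4.1 The common-point algorithm

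Now let $\gamma<\nu+(1-\alpha)^2$, and put $d_*=p+1-n_0$. By discarding some trusted covariates if necessary, we may assume that $d_*/m\to\gamma_*\in(0,(1-\alpha)^2)$. Set
$$\eta=\tfrac18\min\{(1-\alpha)^2-\gamma_*,\ (1-\alpha)(1-2\alpha),\ \gamma_*\}.$$

The rule does not try to identify the honest workers. It looks for one point that is well represented by every plausible honest set.

**Definition 4.1** (Representation cost). For $I\subset[m]$ and $z\in\mathbb R^p$, let
$$\operatorname{cost}_I(z)=\sqrt m\,\min\Big\{\|(w,u)\|:\ z=\sum_{k\in I}w_kh_k+\sum_{i\le n_0}u_ix_i,\ \ \sum_{k\in I}w_k=1\Big\},$$
with value $+\infty$ if there is no such representation. The weights may be negative. Enlarging $I$ cannot increase the cost.

**Definition 4.2** (Regular set). Let $\Lambda\ge2$. A set $H\subset[m]$ of size $M$ is *$\Lambda$-regular* if the following hold.

- **(R1)** For every $I\subset H$ with $|I|\ge d_*+\eta m$, we have $\operatorname{cost}_I\le\Lambda\operatorname{cost}_H$ on $\mathbb R^p$.
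- **(R2)** Whenever $I_1,\dots,I_J\subset H$ satisfy $|I_j|\le d_*-\eta m$ for all $j$ and $\sum_j(d_*-|I_j|)\le d_*-\eta m$, some $z$ has $\operatorname{cost}_{I_j}(z)\le\Lambda$ for all $j$.

Condition (R1) says that large subsets of $H$ determine its geometry. Condition (R2) is a quantitative form of the fact that generic affine subspaces of small total codimension intersect.

> **Algorithm 1: Common-point aggregation**
>
> **Input:** messages $h_1,\dots,h_m$, covariates $x_1,\dots,x_{n_0}$, and parameters $q,\eta,\Lambda$.
>
> 1. List all $\Lambda$-regular sets.
> 2. If there are none, let $\hat\mu$ be the average of the messages.
> 3. Otherwise let $\hat\mu=\operatorname{argmin}_z\max_{H\ \text{regular}}\operatorname{cost}_H(z)$.
>
> **Output:** $\hat\mu$.

Lemma A.2 shows that the minimum is finite. The minimizer exists and is unique, since each squared cost is a strictly convex quadratic on an affine subspace. The rule is equivariant under $h_k\mapsto Ah_k+b$, $x_i\mapsto Ax_i$ for invertible $A$. It uses the same messages as BCSL.

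**Theorem 4.1.** *Let Assumption 2.1 hold with $\gamma<\nu+(1-\alpha)^2$, and fix $a>0$. There are constants $\Lambda,C$ such that, for every $\mu$ and every $\Sigma\succ0$, with probability at least $1-e^{-am}$ Algorithm 1 satisfies*
$$\|\hat\mu-\mu\|^2_{\Sigma^{-1}}\le C$$
*simultaneously for all attacks.*

**Corollary 4.1.** *Under the conditions of Theorem 4.1, $\mathfrak R(\kappa)\asymp1$ for $2\le\kappa\le e^m$.*

Algorithm 1 never reads $g_0$. Theorems 3.1 and 4.1 therefore also apply to the usual problem of estimating a Gaussian mean from $m$ observations, of which a fraction $\alpha<1/2$ is corrupted. If $\alpha<1-\sqrt\gamma$, bounded Mahalanobis error is attainable for all covariances, with probability tending to one. If $\alpha>1-\sqrt\gamma$, every estimator can be forced to have error at least $c\sqrt\kappa$ with constant probability.

The level $1-\sqrt\gamma$ exceeds the classical value $(1-\gamma)/2$ for every $\gamma<1$. At $p=m/4$, for example, every fixed $\alpha<1/2$ is tolerated, whereas the classical value is $3/8$. This is a statement about Gaussian samples with high probability. It differs from the finite-sample breakdown value, whose standard guarantees cover every sample in general position.

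### 4.2 Specific Example: Linear regression

We return to the exact gradients of model (2.1). The point $\theta$ is fixed independently of the data. A rule may read the messages, the master's gradient and the first $n_0\le n$ observations of the master. Attacks are as in Definition 2.1.

**Theorem 4.2.** *Let Assumption 2.1 hold, and let $n\ge c_0m$ for a fixed $c_0>0$, on which constants may also depend.*

*(a) Suppose $\gamma>\nu+(1-\alpha)^2$. For every rule there are an attack and a model (2.1), with condition number at most $\kappa$ and $\|\theta-\theta^*\|^2_\Sigma\le\sigma^2p/(p+n)$, such that with probability at least $c$,*
$$\|\hat\mu-\mu\|^2_{\Sigma^{-1}}\ge c\,\frac{\sigma^2p}{nm}\min\{\kappa,m\}.$$

*(b) Suppose $\gamma<\nu+(1-\alpha)^2$. There is a rule such that, for every model (2.1) with $\|\theta-\theta^*\|_\Sigma\le\sigma$ and every attack, with probability at least $1-e^{-cm}$,*
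$$\|\hat\mu-\mu\|^2_{\Sigma^{-1}}\le C\,\frac{\sigma^2p}{nm}.$$

Inequality (2.2) turns these into bounds on the BCSL update. Take $n_0=0$, as in Zhou et al. (2021). Below the threshold, if $n\ge Cp$, then with high probability
$$\|\theta^+-\theta^*\|_\Sigma\le C\sqrt{p/n}\,\|\theta-\theta^*\|_\Sigma+C\sigma\sqrt{p/(nm)}.$$
Both terms are free of $\kappa$. Above the threshold, if $n\ge Cp^2/\min\{\kappa,m\}$, the lower bound in (a) also holds for $\|\theta^+-\theta^*\|_\Sigma^2$, whichever rule replaces the median.

All experiments in Zhou et al. (2021) have $p>(1-\alpha)^2m$. In that range, our results show that a $\kappa$-free aggregation step needs information beyond one round of gradients. If the information consists of trusted observations, the number needed is $p-(1-\alpha)^2m$ to first order.

## Appendix A

We use three standard facts. In the first two, $G$ is a $k\times l$ standard Gaussian matrix with $k\le l$, and $x>0$.

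- **(F1)** $\mathbb P(\|G\|>2\sqrt l+x)\le e^{-x^2/2}$ and $\mathbb Es_{\min}(G)\ge\sqrt l-\sqrt k$ (Davidson and Szarek, 2001).
- **(F2)** $\mathbb P(s_{\min}(G)\le x)\le\big(e\sqrt l\,x/(l-k+1)\big)^{l-k+1}$ (Chen and Dongarra, 2005; for $k=1$ this is a chi-square bound).
- **(F3)** If $k\ge2\ell$, the $\ell\times\ell$ corner $R$ of a Haar orthogonal $k\times k$ matrix has density proportional to $\det(I-RR^T)^{(k-2\ell-1)/2}$ on $\{\|R\|<1\}$ (Eaton, 1989, Chapter 7).

### A.1 The simplex attack

**Lemma A.1.** *Let $q/m\to\alpha\in(0,1/2)$ and $d/m\to\gamma_0\in((1-\alpha)^2,\infty)$. There is $c>0$ such that the following holds for large $m$. Fix numbers $\tau\ge1$ and $|\zeta_k|\le2\tau$. Let $(v,e)$ be a uniform orthonormal pair in $\mathbb R^d$, and let*
$$D_k=\zeta_ke+W_k,\qquad k\in[m],$$
*where, given $(v,e)$, the $W_k$ are independent standard Gaussian vectors in $\{v,e\}^\perp$. There is an attack on at most $q$ of the $D_k$, selected independently of the data, such that every randomized function $\hat\xi$ of the attacked vectors satisfies*
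$$\mathbb P\big(|\langle\hat\xi,v\rangle|\ge c\ \text{ or }\ \|\hat\xi-\tau e\|\ge\tau/2\big)\ge c .$$

**Proof.** Since $\gamma_0>(1-\alpha)^2$, we can fix integers $K\ge4$ and $1\le t\le K-2$, and then $s\in(0,1/2]$, such that
$$\frac tK<\alpha,\qquad \Big(1-\frac tK\Big)\big(\vartheta+16(2sK)^4\big)<\gamma_0,\qquad\text{where }\vartheta=\frac{K-1-t}{K-2}. \tag{A.1}$$
We may assume that $\binom Kt$ divides $m$. Otherwise the attacker simulates boundedly many extra workers with $\zeta_k=0$, and the estimator ignores them. The attack will corrupt $mt/K\le q$ vectors. Put $m_1=m(1-t/K)$.

*Step 1: a symmetric configuration.* In $\mathbb R^K$ define, for $j\in[K]$ and $t$-subsets $T\subset[K]$,
$$f=\frac{\mathbf 1}{\sqrt K},\qquad u_j=\sqrt{\frac K{K-1}}\Big(\mathbf 1_{\{j\}}-\frac{\mathbf 1}K\Big),\qquad c_T=\sqrt{K(K-1)}\Big(\frac{\mathbf 1_T}t-\frac{\mathbf 1}K\Big).$$
For any $A\subset[K]$, let $V_A$ be the space of vectors that are supported on $A$ and sum to zero. Choose an acute angle $\phi$ with $\sin\phi=s/\tau$, and put
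$$e_j=\cos\phi\,f-\sin\phi\,u_j,\qquad v_j=\sin\phi\,f+\cos\phi\,u_j .$$
The pair $(v_j,e_j)$ is orthonormal, and its orthogonal complement in $\mathbb R^K$ is $V_{[K]\setminus j}$. We regard $\mathbb R^K$ as the first $K$ coordinates of $\mathbb R^d$.

Let $T_1,\dots,T_m$ be a uniformly random ordering of a list that contains every $t$-subset equally often. Given this ordering, draw independently standard Gaussian vectors $\psi_k\in V_{T_k}$ and $G_k\in\mathbb R^{d-K}$, and a Haar orthogonal matrix $U$. Define
$$\tilde D_k=U\big(\zeta_k(\cos\phi\,f+\sin\phi\,c_{T_k})+\psi_k,\ G_k\big),\qquad S_j=\{k:j\in T_k\}.$$

Apply the estimator to $(\tilde D_k)$. Let $\mathcal E_j$ be the event that $|\langle\hat\xi,Uv_j\rangle|\ge s/4$ or $\|\hat\xi-\tau Ue_j\|\ge\tau/2$. At least one $\mathcal E_j$ occurs. Indeed, $K^{-1}\sum_jv_j=(s/\tau)f$. So if $|\langle\hat\xi,Uv_j\rangle|<s/4$ for all $j$, then $|\langle\hat\xi,Uf\rangle|<\tau/4$, whereas $\langle\tau e_j,f\rangle=\tau\cos\phi\ge3\tau/4$.

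A permutation of $[K]$ can be absorbed into $U$, so the events $\mathcal E_j$ are equally likely. Hence $\mathcal E_1$ has probability at least $1/K$.

*Step 2: the vectors outside $S_1$.* Put $E=V_{[K]\setminus1}$ and $\ell=\dim E=K-2$. For $1\notin T$, let $N_T$ be the orthogonal complement of $V_T$ in $E$. It has dimension $\vartheta\ell$ and contains
$$b_T:=c_T+u_1=\sqrt{K(K-1)}\Big(\frac{\mathbf 1_T}t-\frac{\mathbf 1_{[K]\setminus1}}{K-1}\Big),\qquad\|b_T\|\le K.$$
For $k\notin S_1$ we have
$$\tilde W_k:=\tilde D_k-\zeta_kUe_1=U(\beta_k+\psi_k,\ G_k),\qquad\beta_k=\zeta_k\sin\phi\;b_{T_k},\qquad\|\beta_k\|\le2sK .$$

Condition on $(S_1,Uv_1,Ue_1)$, and identify both $E\oplus\mathbb R^{d-K}$ and $\{Uv_1,Ue_1\}^\perp$ with $\mathbb R^{d-2}$. The restriction of $U$ to $E\oplus\mathbb R^{d-K}$ is then Haar orthogonal. The sets $(T_k)_{k\notin S_1}$ are a uniform ordering of a list that contains every $t$-subset of $[K]\setminus1$ equally often. Consequently,
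$$\mathbb Eb_{T_k}=0,\qquad\sum_{k\notin S_1}\Pi_{N_{T_k}}=m_1\vartheta\,\Pi_E . \tag{A.2}$$
For the second identity, the sum is invariant under permutations of $[K]\setminus1$. It is therefore scalar on $E$, and its trace determines the scalar.

*Step 3: a second-moment bound.* We claim that the conditional law of $(\tilde W_k)_{k\notin S_1}$ has a density with respect to the standard Gaussian law, and that this density has second moment at most $C$.

Fix $0<\rho<1$ and replace $\tilde W_k$ by $\rho\tilde W_k+\sqrt{1-\rho^2}Z_k$, with independent standard Gaussian $Z_k$. Let $O_k$ be an $\ell\times\vartheta\ell$ matrix whose columns form an orthonormal basis of $N_{T_k}\subset E$. Given $(U,T)$, the smoothed vector has the law of a standard Gaussian $W$ conditioned on $Y=O_k^T\beta_k$, where
$$Y=\rho\,(UO_k)^TW+\sqrt{1-\rho^2}\,Z$$
and $Z$ is an independent standard Gaussian. By Bayes' formula its density ratio is $p(y\mid W)/p(y)$ at $y=O_k^T\beta_k$.

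Take an independent copy $(U',T')$, and let $R$ be the compression of $U^TU'$ to $E$. The Gaussian expectation of the product of the two density ratios is $p(y,y')/(p(y)p(y'))$. Here $(Y,Y')$ is jointly Gaussian, with standard marginals and cross-covariance $A_k=\rho^2O_k^TRO_k'$. Its covariance matrix $\Xi$ satisfies $\Xi^{-1}\succeq2I-\Xi$. This expectation is therefore at most
$$\det(I-A_kA_k^T)^{-1/2}\exp(\rho^2\beta_k^TR\beta_k'). \tag{A.3}$$
The second moment of the smoothed density is at most the expected product of (A.3) over $k\notin S_1$.

Put $\Phi(R)=-\log\det(I-RR^T)\ge\|R\|_F^2$. We have $A_kA_k^T\preceq O_k^TRR^TO_k$. Jensen's inequality, applied in an eigenbasis of the latter matrix, gives
$$-\log\det(I-A_kA_k^T)\le\operatorname{tr}\big(O_k^T[-\log(I-RR^T)]O_k\big).$$
By (A.2), the product of the determinant factors is at most $\exp(m_1\vartheta\Phi(R)/2)$.

Given $(T,R)$, the sum $\sum_k\beta_k^TR\beta_k'$ is a function of the uniform ordering $T'$, and has mean zero by (A.2). A transposition changes it by at most $4(2sK)^2\|R\|$. The same quantity bounds the martingale differences obtained by revealing $T'$ one entry at a time. The Azuma–Hoeffding bound gives
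$$\mathbb E_{T'}\exp\Big(\rho^2\sum_k\beta_k^TR\beta'_k\Big)\le\exp\big(8m_1(2sK)^4\Phi(R)\big).$$
By (F3), the second moment is at most
$$\frac{\int_{\|R\|<1}\exp\big\{-\frac12\big[d-2\ell-3-m_1(\vartheta+16(2sK)^4)\big]\Phi(R)\big\}\,dR}{\int_{\|R\|<1}\exp\big\{-\frac12(d-2\ell-3)\Phi(R)\big\}\,dR}.$$
By (A.1), the square bracket is at least $cm$, so the numerator is at most $Cm^{-\ell^2/2}$. On $\{\|R\|_F\le d^{-1/2}\}$ we have $\Phi(R)\le2/d$, so the denominator is at least $cd^{-\ell^2/2}$. The ratio is thus bounded uniformly in $\rho$.

It follows that, for bounded continuous $\varphi$, the smoothed expectation of $\varphi$ is at most $\sqrt C\|\varphi\|_{L^2}$ in absolute value, where the norm is Gaussian. Letting $\rho\uparrow1$ and using the Riesz representation theorem proves the claim.

*Step 4: the attack.* Draw a uniform set $\mathfrak B$ of size $mt/K$. Sample the forged vectors from a fixed version of the conditional law of $(\tilde D_k)_{k\in S_1}$ given
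$$\big(S_1,Uv_1,Ue_1,(\tilde D_k)_{k\notin S_1}\big)=\big(\mathfrak B,v,e,(D_k)_{k\notin\mathfrak B}\big).$$
Let $\mathsf P$ be the resulting law of $\mathfrak B$, $v$, $e$ and the attacked vectors. Let $\mathsf Q$ be the law of $(S_1,Uv_1,Ue_1,\tilde D)$.

The first three components have the same law under both, and the forged vectors come from the same kernel. Hence $d\mathsf Q/d\mathsf P$ is the density of Step 3. By Cauchy–Schwarz,
$$K^{-2}\le\mathsf Q(\mathcal E_1)^2\le C\,\mathsf P(\mathcal E_1).\qquad\square$$

### A.2 Proofs of Theorems 3.1 and 3.2

**A common reduction.** Draw $v$ uniformly from the unit sphere, put $P=I-vv^T$, and draw $\mu\sim N(0,P)$. Call Definition 2.1 with the singular covariance $P$ the *flat experiment*.

Given an attack in the flat experiment, add independent $N(0,\epsilon I)$ noise to every vector, with $\epsilon=1/(\kappa-1)$. The clean data now have covariance $\Sigma=P+\epsilon I$. The conditional law of $\mathfrak B$ and the noisy forged messages, given the parameters and the noisy clean data, is a valid attack. Dividing all vectors by $\sqrt{1+\epsilon}$ puts $\Sigma$ in the required class and preserves the loss. Any rule, composed with this noise, is a randomized rule for the flat experiment. Since $\mu\perp v$,
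$$\|\hat\mu-\mu\|_{\Sigma^{-1}}^2\ge\tfrac12\max\{\kappa\langle\hat\mu,v\rangle^2,\ \|\hat\mu-\mu\|^2\}. \tag{A.4}$$
It suffices to bound the right side in the flat experiment, on average over the prior.

Condition on the master's vectors. Let $\mathcal F$ be their span, and put $d=\dim\mathcal F^\perp=p-n_0-1$. By rotation invariance, $v$ is uniform on the sphere of $\mathcal F^\perp$. Given $v$ as well, $\mu\sim N(g_0/2,P/2)$.

The $\mathcal F$-components of $\mu,g_1,\dots,g_m$ are independent of $v$ and of the $\mathcal F^\perp$-components. Our attacks leave them unchanged, so they act as independent randomness. With $P$ now acting on $\mathcal F^\perp\cong\mathbb R^d$, what remains is
$$\xi=\Pi_{\mathcal F^\perp}\mu\sim N(0,P/2),\qquad D_k=\xi+PZ_k,\qquad\hat\xi=\Pi_{\mathcal F^\perp}\hat\mu, \tag{A.5}$$
where the $Z_k$ are independent standard Gaussians. Inequality (A.4) remains true with $(\hat\xi,\xi)$ on its right side.

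**Lower bound in Theorem 3.1.** Write $\xi=\tau e$ with $\|e\|=1$. Then $\tau^2\sim\chi^2_{d-1}/2$ and $D_k=\zeta_ke+W_k$, where the $\zeta_k-\tau$ are standard normal. The variables $(\tau,\zeta)$ are independent of $(v,e,W)$. With probability tending to one, $\tau^2\ge d/4$ and $\max_k|\zeta_k|\le2\tau$. Apply Lemma A.1 conditionally on $(\tau,\zeta)$, with $\gamma_0=\gamma-\nu$. By (A.4), the loss is at least $c\min\{\kappa,d\}$ with probability at least $c$.

If the rule has no trusted data, take $\mathcal F=\{0\}$ and $\mu\sim N(0,\kappa P)$ instead. Then $\tau^2\ge\kappa p/2$ with probability tending to one, and the same argument gives $c\kappa$.

**Lower bound in Theorem 3.2.** Here $d\ge\max\{2m,p/2\}$ and $M\ge2$. Let $S$ be a uniform $q$-subset of $[m]$, with complement $H$. Independently, let $G$ be a $d\times m$ standard Gaussian matrix, and put
$$\Omega=I+\tfrac12\mathbf 1\mathbf 1^T,\qquad\tilde D=G\Omega^{1/2},\qquad B=\tilde D(\tilde D^T\tilde D)^{-1},\qquad\tilde v=\frac{B\mathbf 1_S}{\|B\mathbf 1_S\|}.$$
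Since $\tilde D^TB=I$, the vector $\tilde v$ is orthogonal to the columns $\tilde D_H$.

Given $S$, the laws of $(v,D_H)$ in (A.5) and of $(\tilde v,\tilde D_H)$ are rotation invariant. Each is therefore determined by the law of the Gram matrix of the $M$ columns. These laws are Wishart with the same scale matrix, and with $d-1$ and $d$ degrees of freedom. Their density ratio is proportional to the square root of the determinant. By Bartlett's decomposition, its second moment is
$$\prod_{i=1}^M\frac{\mathbb E\chi^2_{d-i}}{(\mathbb E\chi_{d-i})^2}\le\prod_{i=1}^M\frac{d-i+1}{d-i}=\frac d{d-M}\le2 .$$
Here we used $\mathbb E\chi_k=k/\mathbb E\chi_{k+1}\ge k/\sqrt{k+1}$.

As in Step 4 above, forge the columns in $S$ from the conditional law of $\tilde D_S$ given $(S,\tilde v,\tilde D_H)$. Let $\mathsf P$ be the resulting law, and $\mathsf Q$ the law of $(S,\tilde v,\tilde D)$. Under the attack, the posterior mean of $\xi$ given $S$, $v$ and the messages is $\bar\xi=\sum_{k\in H}D_k/(M+2)$. Put
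$$\mathcal L=\sqrt\kappa\,|\langle\hat\xi,v\rangle|+\|\hat\xi-\bar\xi\|.$$
By (A.4) and Cauchy–Schwarz, the risk is at least $\mathbb E_{\mathsf P}\mathcal L^2/8\ge(\mathbb E_{\mathsf Q}\mathcal L)^2/16$.

Under $\mathsf Q$, put $w=B^T\hat\xi$ and $\varsigma=s_{\min}(G)$. The pair $(w,\varsigma)$ is independent of $S$. From $B^TB\preceq\varsigma^{-2}\Omega^{-1}$ we get $\|B\mathbf 1_S\|\le\sqrt q/\varsigma$ and $\|B\mathbf 1\|\le\sqrt2/\varsigma$. Therefore
$$|\langle\hat\xi,\tilde v\rangle|\ge\frac{\varsigma}{\sqrt q}|\mathbf 1_S^Tw|,\qquad\|\hat\xi-\bar\xi\|\ge\frac\varsigma{\sqrt2}\Big|\mathbf 1^Tw-\frac M{M+2}\Big|.$$
Now $\mathbb E_S|\mathbf 1_S^Tw|\ge(q/m)|\mathbf 1^Tw|$ and $M/(M+2)\ge1/2$. Also $\mathbb E\varsigma\ge\sqrt d/4$ by (F1). Thus $\mathbb E_{\mathsf Q}\mathcal L\ge c\sqrt p\min\{\sqrt{\kappa q}/m,1\}$. Together with $\mathfrak R(\kappa)\ge p/(m+1)$, this proves the lower bound.

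**Upper bounds in both theorems.** The rule $\hat\mu=g_0$ has risk $p$. For the other bound we use the smallest-maximum-eigenvalue average of Allouah et al. (2023), with the resilience argument of Steinhardt et al. (2018).

For $|H|=M$, let $\bar h_H$ be the mean of the messages in $H$, and put $\lambda_H=\|\sum_{k\in H}(h_k-\bar h_H)(h_k-\bar h_H)^T\|$. Output $\bar h_{\hat H}$, where $\hat H$ minimizes $\lambda_H$.

Let $H$ be an uncorrupted set of size $M$, and let $I=H\cap\hat H$. Cauchy–Schwarz gives
$$|I|\,\|\bar h_I-\bar h_H\|=\Big\|\sum_{k\in H\setminus I}(h_k-\bar h_H)\Big\|\le\sqrt{q\lambda_H},$$
and likewise for $\hat H$. Let $Z$ have columns $\Sigma^{-1/2}(g_k-\mu)$. Then $\lambda_{\hat H}\le\lambda_H\le\|Z\|^2$ and $\|\bar h_H-\mu\|^2_{\Sigma^{-1}}\le\|Z\|^2/M$. Since $|I|\ge m-2q$, (F1) bounds the risk by
$$C(p+m)\Big(\frac1M+\frac{\kappa q}{(m-2q)^2}\Big).$$
The better of the two rules gives both upper bounds. $\square$

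### A.3 Proofs of Theorem 4.1 and Corollary 4.1

For large $m$, the definition of $\eta$ gives $1\le\eta m\le d_*\le m$ and
$$M^2/m\ge d_*+4\eta m,\qquad 2M^2/m-M\ge4\eta m . \tag{A.6}$$

**Lemma A.2.** *For arbitrary messages, some $z$ satisfies $\operatorname{cost}_H(z)\le\Lambda^2$ for every $\Lambda$-regular set $H$.*

**Proof.** We may assume that a regular set exists. Take a maximal family $H_0,\dots,H_J$ of regular sets whose pairwise intersections have fewer than $d_*+\eta m$ elements. We first find $z$ with $\operatorname{cost}_{H_j}(z)\le\Lambda$ for all $j$. If $J=0$, the mean over $H_0$ has cost at most $\sqrt{m/M}\le\Lambda$.

Let $J\ge1$. Count the sets that contain each index and apply Cauchy–Schwarz. This gives $\sum_{i,j}|H_i\cap H_j|\ge(J+1)^2M^2/m$. After relabelling, (A.6) yields
$$\sum_{j=1}^J|H_0\cap H_j|\ge(J+1)\frac{M^2}m-M\ge(J-1)d_*+4J\eta m .$$
Remove at most $2\eta m+1\le3\eta m$ elements from each $H_0\cap H_j$ to obtain a set $I_j$ with $|I_j|\le d_*-\eta m$. Then
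$$\sum_{j=1}^J(d_*-|I_j|)\le d_*-J\eta m .$$
Property (R2) of $H_0$ gives $z$ with $\operatorname{cost}_{I_j}(z)\le\Lambda$ for all $j\ge1$. Since $I_j\subset H_0\cap H_j$, this $z$ is as required.

Now let $H$ be any regular set. By maximality, and because $M\ge d_*+\eta m$, some $H_j$ shares at least $d_*+\eta m$ elements with $H$. Property (R1) of $H_j$ gives
$$\operatorname{cost}_H(z)\le\operatorname{cost}_{H\cap H_j}(z)\le\Lambda\operatorname{cost}_{H_j}(z)\le\Lambda^2.\qquad\square$$

**Lemma A.3.** *Let $\mu=0$ and $\Sigma=I$. Let $G$ and $X$ have columns $g_1,\dots,g_m$ and $x_1,\dots,x_{n_0}$. For every $a>0$ there is $L\ge1$ such that, with probability at least $1-e^{-am}$, we have $\|[G,X]\|\le L\sqrt m$ and every $M$-subset of the clean sample is $5L^4$-regular.*

**Proof.** Call an event depending on $L$ *overwhelming* if, for every $a$, its failure probability is at most $e^{-am}$ once the constant $L$ is large enough. The estimates below are uniform over the index sets involved. There are only $e^{\mathcal O(m)}$ choices of these sets, because (R2) forces $J\le1/\eta$. So it suffices to treat each choice separately.

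Let $\mathcal F$ be the span of the columns of $X$. Condition on $X$, and let $N$ be the $d_*\times m$ matrix with columns $(1,\Pi_{\mathcal F^\perp}g_k)$, written in an orthonormal basis of $\mathcal F^\perp$. We claim that the following events are overwhelming.

- **(i)** For a given $I$ with $|I|\ge d_*+\eta m$, we have $s_{\min}(N_I)\ge\sqrt m/L$.
- **(ii)** For given $I_1,\dots,I_J$ as in (R2), there are vectors $w_j$ supported on $I_j$, with $\|w_j\|\le L^2/\sqrt m$, such that all $Nw_j$ equal one vector whose first coordinate is $1$.

First replace $N$ by a fully standard Gaussian matrix $N'$. Then (i) follows from (F2).

For (ii), let $\mathcal Z=\bigcap_j\operatorname{range}(N'_{I_j})$. Its dimension is at least $d_*-\sum_j(d_*-|I_j|)\ge\eta m$, and its law is rotation invariant. Let $b$ be the projection of the first basis vector onto $\mathcal Z$. Given $\dim\mathcal Z=k$, the norm $\|b\|$ has the law of $\|(Z_1,\dots,Z_k)\|/\|Z\|$ for a standard Gaussian $Z\in\mathbb R^{d_*}$. By (F1) and (F2) for vectors, the event $\|b\|\ge1/L$ is overwhelming. On it, $b/\|b\|^2\in\mathcal Z$ has first coordinate $1$ and norm at most $L$. The events $s_{\min}(N'_{I_j})\ge\sqrt m/L$ are overwhelming by (F2). This proves (ii) for $N'$.

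Next we pass from $N'$ to $N$. The given sets partition $[m]$ into boundedly many nonempty cells $\pi$. Let $\zeta$ be the first row of $N'$, and put $t_\pi=\|\zeta_\pi\|/\sqrt{|\pi|}$. For $k\le m$, the density of $\chi_k/\sqrt k$ is bounded below by an absolute constant on $[1-1/m,1]$. Hence all $t_\pi$ lie in this interval with probability at least $m^{-C}$.

Fix such a $\zeta$. Choose orthogonal matrices $O_\pi$ with $\zeta_\pi O_\pi=t_\pi\mathbf 1^T$, and let $O=\bigoplus_\pi t_\pi^{-1}O_\pi$. The first row of $N'O$ consists of ones, and its other entries are independent $N(0,t_\pi^{-2})$. The matrix $O$ preserves the coordinate subspace of each given set, and $\|O^{-1}\|\le1$. Therefore (i) and (ii) pass from $N'$ to $N'O$.

The density of $N$ is at most $(1-1/m)^{-md_*}\le4^{d_*}$ times the conditional density of $N'O$. Averaging over $\zeta$ gives
$$\mathbb P(N\text{ fails})\le4^{d_*}m^C\,\mathbb P(N'\text{ fails}),$$
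which proves the claim.

The events $\|[G,X]\|\le L\sqrt m$ and, when $n_0\ge1$, $s_{\min}(X)\ge\sqrt m/L$ are also overwhelming, since $p-n_0\ge cm$. Suppose that all these events hold. If $w$ is supported on $I$ and $Nw=(1,\Pi_{\mathcal F^\perp}z)$, then $z-Gw=Xu$ for some $u$ with $\|u\|\le L\|z\|/\sqrt m+L^2\|w\|$. Thus
$$\operatorname{cost}_I(z)\le L\|z\|+2L^2\sqrt m\,\|w\|. \tag{A.7}$$

For (R2), take $z=\Pi_{\mathcal F^\perp}Gw_1$ with $w_1$ from (ii). Then $\|z\|\le L^3$, and (A.7) gives $\operatorname{cost}_{I_j}(z)\le3L^4$ for all $j$.

For (R1), let $r=\operatorname{cost}_H(z)<\infty$. Then $\|z\|\le Lr$, and $r\ge1$ because the weights sum to one. By (i) we can choose $w$ in (A.7) with $\sqrt m\|w\|\le L(1+\|z\|)\le2L^2r$. Hence $\operatorname{cost}_I(z)\le5L^4r$. $\square$

**Proof of Theorem 4.1.** By equivariance, take $\mu=0$ and $\Sigma=I$. Let $\Lambda=5L^4$, and suppose that the event of Lemma A.3 holds. Under any attack some $M$-set $H$ is uncorrupted, and is therefore regular. Lemma A.2 gives $\operatorname{cost}_H(\hat\mu)\le\Lambda^2$. Hence $\|\hat\mu\|\le L\Lambda^2$. $\square$

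**Proof of Corollary 4.1.** Use Theorem 4.1 with $a=3$, but output $g_0$ whenever $\|\hat\mu-g_0\|>C_1\sqrt m$. Recall that $\Sigma\preceq I$. For a large constant $C_1$, with probability at least $1-2e^{-3m}$ this replacement does not occur and the loss is at most $C$. The loss is always at most $2\kappa(C_1^2m+\|g_0-\mu\|^2)$. By Cauchy–Schwarz the risk is at most $C+C\kappa me^{-3m/2}$, which is bounded for $\kappa\le e^m$. The lower bound is $p/(m+1)$. $\square$

### A.4 Proof of Theorem 4.2

Let $r=x^T\theta-y$ be the residual, and normalize so that $\mathbb Er^2=1$. Model (2.1) is then equivalent to
$$r\sim N(0,1),\qquad x\mid r\sim N(r\mu,\Gamma),\qquad\Sigma=\Gamma+\mu\mu^T .$$
Every $\mu$ and $\Gamma\succ0$ define such a model, with $\sigma^2\le1$ and $\|\theta-\theta^*\|^2_\Sigma=\sigma^2\mu^T\Gamma^{-1}\mu$. Let $\omega_k$ be the mean squared residual on machine $k$. Given all residuals,
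$$g_k\sim N(\omega_k\mu,\ \omega_k\Gamma/n).$$
For $0\le t\le1$ we have $\mathbb P(|\omega_k-1|>t)\le2e^{-nt^2/8}$. A union bound, and Chernoff's inequality for the truncated squares, show that with probability at least $1-e^{-cm}$,
$$\max_k|\omega_k-1|\le\tfrac12,\qquad n\sum_k(\omega_k-1)^2\le Cm . \tag{A.8}$$
We condition on residuals that satisfy (A.8).

**Proof of (a).** Draw $v$ uniformly and put $P=I-vv^T$. Take
$$\mu\sim N\Big(0,\frac P{4(p+n)}\Big),\qquad\Gamma=P+\frac2{\kappa-1}I .$$
With probability $1-o(1)$ we have $\|\mu\|^2\le p/(p+n)$. The model then satisfies both restrictions in (a), and (A.4) holds with $1/4$ in place of $1/2$.

Given the residuals, passing from $\Gamma=P$ to this $\Gamma$ adds Gaussian noise of known law to the observed vectors. As in Section A.2, we may therefore work with $\Gamma=P$.

Condition on $g_0,x_1,\dots,x_{n_0}$. Let $\mathcal F$ be their span, and put $d=\dim\mathcal F^\perp$, so that $d/m\to\gamma-\nu$. Again $v$ is uniform on the sphere of $\mathcal F^\perp$. Given $v$, the vector $g_0$ is sufficient for $\mu$ within the master's data. The posterior of $\mu$ is thus $N(ng_0/n_1,P/n_1)$, where $n_1=4(p+n)+n\omega_0\asymp n$. Its mean lies in $\mathcal F$, and the $\mathcal F$-components again act as independent randomness.

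Put $\xi=\sqrt n\,\Pi_{\mathcal F^\perp}\mu=\tau e$ with $\|e\|=1$. Then $\tau^2\sim(n/n_1)\chi^2_{d-1}$, and
$$D_k:=\sqrt{n/\omega_k}\;\Pi_{\mathcal F^\perp}g_k=\zeta_ke+W_k,\qquad\zeta_k\mid\tau\sim N(\sqrt{\omega_k}\,\tau,1).$$
With probability $1-o(1)$, we have $\tau^2\ge cm$ and $\max_k|\zeta_k|\le2\tau$. Apply Lemma A.1 to $\hat\xi=\sqrt n\,\Pi_{\mathcal F^\perp}\hat\mu$, and remove the exceptional events of probability $o(1)$. With probability at least $c$, the model is admissible and the loss is at least $c\min\{\kappa,m\}/n$. Some admissible $(\mu,v)$ has at least this conditional probability. Since $\sigma^2\le1$ and $p\asymp m$, part (a) follows.

**Proof of (b).** If $\nu=0$, run Algorithm 1 on the messages alone. If $\nu>0$, choose orthonormal vectors $o_1,\dots,o_{n_0-1}\in\mathbb R^{n_0}$ that are orthogonal to the vector of trusted residuals and depend only on its direction. Put $x_j'=\sum_io_{ji}x_i$. Given the residuals, these are independent $N(0,\Gamma)$ vectors. Let $\hat s^2$ be the mean of the squared trusted residuals, and run Algorithm 1 with covariates $\hat sx_j'/\sqrt n$.

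The rule is equivariant under rescaling of $r$ and under linear maps of $x$. We may therefore take $\mathbb Er^2=1$ and $\Sigma=I$. The condition $\|\theta-\theta^*\|_\Sigma\le\sigma$ then gives $\|\mu\|^2\le1/2\le\sigma^2$, and $\Gamma=I-\mu\mu^T$.

Compare the conditional law of the vectors $\sqrt n(g_k-\mu)$, $k\in[m]$, and $x'_j$ with the standard Gaussian law. For $0<\lambda<2$, the density ratio of $N(b,\lambda)$ to $N(0,1)$ has second moment
$$\big(\lambda(2-\lambda)\big)^{-1/2}\exp\big(b^2/(2-\lambda)\big).$$
Choose coordinates in which $\mu$ lies on the first axis. For worker $k$, each of the other coordinates contributes at most $e^{(\omega_k-1)^2}$. The first coordinate has $\lambda\in[1/4,3/2]$ and $b^2\le n(\omega_k-1)^2/2$, so it contributes at most $2e^{n(\omega_k-1)^2}$. Each $x_j'$ contributes at most $2$. By (A.8) and $p=\mathcal O(n)$, the total is at most
$$2^{m+n_0}\exp\Big((p+n)\sum_k(\omega_k-1)^2\Big)\le e^{C_2m}.$$

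Apply Lemma A.3 with $a=C_2+2$. By Cauchy–Schwarz, its conclusion holds for these vectors with conditional probability at least $1-e^{-m}$.

When $\nu>0$, we also have $\hat s\in[1/2,2]$ with probability at least $1-e^{-cm}$. Multiplying the covariates by such a number changes every cost by a factor of at most $2$. Every uncorrupted $M$-set is therefore $\Lambda$-regular for $\Lambda=20L^4$. Lemma A.2 gives $\sqrt n\,\|\hat\mu-\mu\|\le2L\Lambda^2$, which proves (b). $\square$
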